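# A SHORT PROOF OF TUY'S THEOREM ON THE CLOSED CONVEX HULL OF A POLYHEDRON MINUS A CONVEX SET

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This note deals with the feasible region of the problem

$$\text{Minimize } f(x),\ \text{ subject to } x\in D\setminus G, \tag{P}$$

in which $f:\mathbb R^n\to\mathbb R$ is concave, $D\subset\mathbb R^n$ is a polyhedron, and $G$ is an open convex set. The condition $x\notin G$ is known as a *reverse convex* constraint.

For bounded $D$, Hillestad and Jacobsen [3] showed that the convex hull of the feasible region is a polytope. Tuy [8, Proposition 2] treated unbounded polyhedra containing no line. He proved that the closed convex hull $\overline{\mathrm{co}}(D\setminus G)$ is a polyhedron, generated by explicit points on the edges of $D$ and explicit directions in its two-dimensional faces. Sen and Sherali [7] obtained polyhedrality results for several reverse convex constraints, and Lawrence and Soltan [4] studied complements of finite unions of convex sets. Averkov [1] described the extreme points of the convex hull taken without closure, and determined the sets $G$ for which that hull is always a polyhedron.

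Tuy's proof passes, through each feasible point, a hyperplane that misses $G$. It represents the resulting section of $D$ by extreme points and extreme rays, and then locates each kind in the faces of $D$. Averkov uses the same separation step to locate extreme points.

We shall prove Tuy's theorem, including the description of the generators, without the separation theorem, the representation theorem, or any analysis of sections. In their place we use a restatement of convexity: *of two opposite rays issuing from a point outside $G$, at least one misses $G$.* This allows a feasible point to slide to an edge while a suitable linear function stays constant. The inequalities that define the proposed hull then need to be checked only on the edges. Openness of $G$ is needed only to put the directions into Tuy's notation.

The devices used are old. Moving until a further constraint becomes active, and perturbing the objective, are textbook arguments of linear programming. The remark about opposite rays is a one-dimensional form of a principle familiar in reverse convex programming: a polytope not contained in a convex set has a vertex outside it (see, e.g., [2, Section 2.2]). Applied to a level set of a linear objective, this principle is a known route to the edges when $D$ is bounded. Our contribution is to show that these devices suffice for the whole unbounded theorem. The comparison of proofs is with [8] and [1]; we know [3], [4] and [7] only from summaries and excerpts.

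Section 1 contains the sliding argument. The theorem and two consequences are proved in Section 2, and Section 3 gives an example in the plane. The algorithmic part of [8] is not discussed.

## 1. BASIC PROPERTIES

Unless stated otherwise, $G\subset\mathbb R^n$ is any convex set and

$$D=\{x\in\mathbb R^n:\ a_i(x)\ge b_i,\ \ i=1,\dots,m\}$$

is a nonempty polyhedron containing no line, the $a_i$ being linear forms. We write $0^+A$ for the recession cone of a convex set $A$, and $\mathrm{cone}\,V$ for the set of nonnegative combinations of elements of $V$, including $0$.

An *edge* is a face of $D$ of dimension 1, and a *2-face* is a face of dimension 2. To cover degenerate cases, we count $D$ as its own only edge if $\dim D=0$, and as its own only 2-face if $\dim D\le1$. Thus every vertex lies in an edge, and every edge lies in a 2-face.

Apart from elementary properties of faces and recession cones ([5], [6, Chapter 8]), we use two standard facts.

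**(A)** If a closed or open convex set contains a ray $x+\mathbb R_+v$, then $v$ belongs to its recession cone [5, Theorem 8.3].

**(B)** If $U$ and $V$ are finite, then $\mathrm{co}\,U+\mathrm{cone}\,V$ is the solution set of a finite system of weak linear inequalities (Weyl; see [5, Theorem 19.1]).

The proof in [8] needs both of these as well.

Put $a=\sum a_i$ and $b=\sum b_i$. Then

$$a(x)\ge b\ \text{ for } x\in D,\qquad a(v)>0\ \text{ for } 0\ne v\in 0^+D. \tag{1}$$

Indeed, for such a $v$ the numbers $a_i(v)$ are nonnegative, and they cannot all vanish because $D$ contains no line.

Finally, collect the directions of the feasible rays in the set

$$W=\{v:\ x+\mathbb R_+v\subset D\setminus G\ \text{ for some } x\}.$$

**PROPOSITION 1.** *Let $c$ be a linear form which is positive on the nonzero vectors of $0^+F\cap W$, for every 2-face $F$. Then each value taken by $c$ on $D\setminus G$ is taken on $E\setminus G$ for some edge $E$.*

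*Proof.* Let $F$ be a face of least dimension that contains a point $x\notin G$ at which $c$ has the given value. We must show that $\dim F\le1$.

Suppose not. Choose $v\ne0$ parallel to $F$ with $c(v)=0$; if $\dim F\ge3$, require also $a(v)=0$. Since $G$ is convex and $x\notin G$, one of the rays $x\pm\mathbb R_+v$ misses $G$, say $x+\mathbb R_+v$. This ray cannot leave $F$, for its last point in $F$ would lie in a face of smaller dimension, outside $G$, with the same value of $c$. Hence $v\in0^+F\cap W$. If $\dim F=2$, then $c(v)=0$ contradicts the hypothesis. If $\dim F\ge3$, then $a(v)=0$ contradicts (1). //

## 2. THE CLOSED CONVEX HULL OF $D\setminus G$

Write $\mathrm{ext}$ for the set of extreme points and $\mathrm{dext}$ for the set of extreme directions, represented by unit vectors. Define

$$U=\bigcup_{E\text{ edge}}\mathrm{ext}\ \overline{\mathrm{co}}(E\setminus G),\qquad V=\bigcup_{F\text{ 2-face}}\mathrm{dext}\ \overline{\mathrm{co}}(0^+F\cap W).$$

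As in [8], let $C$ be the set of those $v\in0^+G$ for which $x+\mathbb R_+v$ meets $G$ whenever $x\in D$.

**PROPOSITION 2** (Tuy [8], for open $G$). *Let $D$ be a nonempty polyhedron containing no line, and let $G$ be convex. Then $U$ and $V$ are finite, and*

$$\overline{\mathrm{co}}(D\setminus G)=\mathrm{co}\,U+\mathrm{cone}\,V. \tag{2}$$

*In particular, this set is a polyhedron whose extreme points belong to $U$ and whose extreme directions belong to $V$. If $G$ is open, then $0^+F\cap W=0^+F\setminus C$ for every face $F$, so that $U$ and $V$ are the generators given in [8].*

*Proof.* Call the left side of (2) $K$ and the right side $Q$. If $D\setminus G$ is empty, so are $U$, $V$, $K$ and $Q$. In proving (2) we therefore assume $D\setminus G\neq\emptyset$.

*The generators.* Each nonempty set $\overline{\mathrm{co}}(E\setminus G)$ is a point, a segment or a ray. Each set $\overline{\mathrm{co}}(0^+F\cap W)$ is $\{0\}$, a ray, or a plane angle smaller than $\pi$. Hence $U$ and $V$ are finite, and for all 2-faces $F$ and edges $E$,

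$$0^+F\cap W\subset\mathrm{cone}\,V,\qquad E\setminus G\subset Q. \tag{3}$$

For the second inclusion, note that if $E\setminus G$ is unbounded, then it contains a ray, because $E\cap G$ is an interval. The direction of this ray lies in $0^+F\cap W$ for any 2-face $F\supset E$.

*The inclusion $Q\subset K$.* Clearly $U\subset K$. By (A), the closed convex cone $0^+K$ contains $W$, and hence it contains $\mathrm{cone}\,V$.

*The inclusion $K\subset Q$.* Proposition 1 for the form $a$, together with (3), shows that $Q\ne\emptyset$. By (B), it suffices to prove that every linear inequality $c\ge\gamma$ valid on $Q$ holds at every $x\in D\setminus G$.

Being bounded below on $Q$, the form $c$ is nonnegative on $\mathrm{cone}\,V$. By (1) and (3), Proposition 1 therefore applies to $c+\varepsilon a$ for each $\varepsilon>0$. It yields a point $y$ in some set $E\setminus G\subset Q\cap D$ with

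$$c(x)+\varepsilon a(x)=c(y)+\varepsilon a(y)\ge\gamma+\varepsilon b.$$

Letting $\varepsilon\to0$ gives $c(x)\ge\gamma$. This proves (2). The extreme points and directions of a finitely generated set are always among its generators [5, Corollary 18.3.1].

*Tuy's notation.* Let $G$ be open and let $v\in0^+F\subset0^+D$. If $v\in W$, then $v\notin C$ by definition. If $v\notin W$, then for each $x\in D$ the point $x+\lambda v$ lies in $G$ for arbitrarily large $\lambda$, and so, by convexity, for all large $\lambda$. Now (A) gives $v\in0^+G$, and therefore $v\in C$. //

**COROLLARY 1.** *For every polyhedron $D$, possibly containing lines, and every convex set $G$, the set $\overline{\mathrm{co}}(D\setminus G)$ is a polyhedron.*

*Proof.* The closed coordinate orthants cut $D$ into finitely many polyhedra $D_j$ without lines. For those with $D_j\setminus G\ne\emptyset$, take $U_j$ and $V_j$ from Proposition 2. The polyhedron $\mathrm{co}\bigcup U_j+\mathrm{cone}\bigcup V_j$ contains $D\setminus G$, and by (A) it is contained in $\overline{\mathrm{co}}(D\setminus G)$. //

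We also recover the conclusions about Problem (P) drawn in [8, Proposition 1 and Corollary 1].

**COROLLARY 2.** *Let $D$ contain no line, let $G$ be open and convex, and let the concave function $f:\mathbb R^n\to\mathbb R$ be bounded below on $D\setminus G\ne\emptyset$. Then $U\subset D\setminus G$, and some point of $U$ minimizes $f$ over $\overline{\mathrm{co}}(D\setminus G)$ and hence solves (P).*

*Proof.* The sets $E\setminus G$ are closed, so $U\subset D\setminus G$. The upper level sets of $f$ are closed and convex, so $f$ is bounded below on the set (2). Let $u\in\mathrm{co}\,U$ and $v\in\mathrm{cone}\,V$. The concave function $\lambda\mapsto f(u+\lambda v)$ is bounded below on $\mathbb R_+$, hence nondecreasing there. Thus $f(u+v)\ge f(u)\ge\min_U f$. //

**Remark 1.** The statement in [8] assumes $n\ge2$ and makes no provision for $\dim D\le1$. Some convention like that of Section 1 is needed in this case, as one sees by taking for $D$ a ray disjoint from $G$. For $\dim D\ge2$ the convention plays no role.

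**Remark 2.** If $G$ is not open, the hyperplane used in [8] need not exist. The convex set $\{x_2>0\}\cup\{x_2=0,\ x_1>0\}$ in $\mathbb R^2$ omits the origin, yet it meets every line through the origin. Formula (2) covers such sets as well.

## 3. EXAMPLE

Let $D=\mathbb R^2_+$ and $G=\{x:\ x_1<1,\ x_2>1\}$; a similar configuration appears in [1, Figure 5]. The horizontal edge is entirely feasible, while the feasible part of the vertical edge is the segment from $(0,0)$ to $(0,1)$. The rays from $(1,0)$ show that $W=\mathbb R^2_+$. Hence

$$U=\{(0,0),(0,1)\},\qquad V=\{(1,0),(0,1)\},\qquad \overline{\mathrm{co}}(D\setminus G)=D.$$

No feasible ray in an edge has direction $(0,1)$, so the 2-faces cannot be dispensed with. Nor can the closure, since $(0,2)\notin\mathrm{co}(D\setminus G)$.

The example also explains the perturbation. The form $c(x)=x_2$ has the value $2$ at the feasible point $(1,2)$, but at no feasible point of an edge. Sliding to the left enters $G$, and sliding to the right never ends. With $a(x)=x_1+x_2$, the level line of $c+\varepsilon a$ is slightly tilted, and the point slides along it to the feasible point $(3+2/\varepsilon,\,0)$ of the horizontal edge.
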